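\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}

\title{A short proof of the tight rate of the stochastic gradient method,
via reduction to even functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the tight mean-square
guarantee of Rubbens, Colla and Hendrickx for the stochastic gradient method
on $L$-smooth $\mu$-strongly convex functions, under noise of bounded variance
and for every stepsize up to $2/(L+\mu)$. The proof rests on a one-line
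observation: on an even convex function, a gradient step that does not
increase the function value does not increase the norm. Averaging the
objective with its reflection reduces the general case to the even one. The
argument needs no interpolation inequality, cocoercivity or second derivative.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem of finding the minimizer $x_\star$ of an $L$-smooth
$\mu$-strongly convex function $f:\R^d\to\R$ from noisy gradients. With a
constant stepsize $\alpha$, the stochastic gradient method performs
\begin{equation}\label{eq:SGD}\tag{SGD}
  x_{k+1}=x_k-\alpha(\nabla f(x_k)+\ve_k).
\end{equation}

\paragraph{Additive bounded noise model}
Suppose that, given the past, each $\ve_k$ is centered with variance at most
$\sigma^2$. For $0<\alpha\le 2/(L+\mu)$ and $\phi=1-\mu\alpha$, Rubbens, Colla
and Hendrickx \cite[Section~4, Theorem~1]{RCH} prove that
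\begin{equation}\label{eq:main}
  \E[\|x_N-x_\star\|^2]\le \phi^{2N}\|x_0-x_\star\|^2
  +\frac{1-\phi^{2N}}{1-\phi^2}\,\alpha^2\sigma^2,
\end{equation}
and that equality can occur. The noise is easy to handle. The substance of the
result is that an exact gradient step contracts the distance to $x_\star$ by
the factor $\phi$, on this whole range of stepsizes.

\medskip\noindent\textbf{Goal.} We want to derive \eqref{eq:main}, contraction
included, from the definitions of smoothness and strong convexity, with as
little computation as possible.

\subsection{Related works}\label{sec:related}

\paragraph{Computer-aided analyses}
The proof in \cite{RCH} follows the noise-free analysis of
\cite[Section~2.8.1]{Taylor}. It weights two interpolation inequalities
\cite[Theorem~4]{THG} by $2\alpha\phi$, and identifies in their sum a residual
square with coefficient $\alpha(2-\alpha(L+\mu))/(L-\mu)$. A bound of the same
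form as \eqref{eq:main}, for rates certified by a matrix inequality, appears
earlier in \cite[Proposition~4.3]{AFGO}. More recently, \cite{GS} obtained
exact function value guarantees for \eqref{eq:SGD} on smooth convex functions,
and \cite{BT} developed procedures for simplifying computer-generated proofs.
Both take interpolation inequalities as their starting point.

\paragraph{Classical proofs of the contraction}
The contraction itself is well known. The textbook route passes through
cocoercivity of the gradient, i.e., the Baillon--Haddad theorem \cite{BH}. One
tilts the function by a linear term, minimizes a quadratic upper model to
strengthen the convexity inequality, and adds two copies of the result.
Cocoercivity, applied to $f-\frac\mu2\|\cdot\|^2$, is then inserted in the
expansion of the squared distance; see
\cite[Theorems~2.1.5 and 2.1.12]{Nesterov}. Cocoercivity can also be obtained
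by conjugate duality \cite[Theorem~2.1]{BC}. When $f$ is twice continuously
differentiable, it is enough to bound the spectrum of $I-\alpha\nabla^2f$
\cite[Section~1.4]{Polyak}, but extending this argument to the whole class
takes a smoothing step and a passage to the limit.

\paragraph{Parallelogram proofs}
The closest arguments are \cite[proof of Theorem~4.1]{BAJN} and
\cite[Lemma~2.1]{WW}, which show that a two-sided quadratic bound on the
Taylor remainder makes a gradient Lipschitz continuous. Applied to
$\frac12\|\cdot\|^2-\alpha f$, they give the contraction. They add four Taylor
inequalities along the sides of a parallelogram with one free diagonal, apply
the parallelogram law, and then optimize that diagonal.

\subsection{Contribution}

We replace these derivations by a symmetry argument. Specifically, we
\begin{itemize}
\item Observe that, on an even convex function, descent in value implies
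descent in norm (Lemma~\ref{lem:even}).
\item Show that $f$ may be assumed even, which yields the contraction
(Proposition~\ref{prop:contraction}). There is no multiplier or free vector to
choose, and no square to complete. The condition $\alpha\le2/(L+\mu)$ turns
out to be the usual condition for a gradient step not to increase
$f-\frac\mu2\|\cdot\|^2$.
\end{itemize}
To our knowledge this argument is new, although it shares its geometry with
\cite{BAJN,WW} (Remark~\ref{rem:parallelogram}). The remaining ingredients are
not new: the descent lemma and the subtraction of $\frac\mu2\|\cdot\|^2$ are
standard \cite{Nesterov}, and Section~\ref{sec:sgd} treats the noise and the
worst-case example as in \cite{RCH}. No cited result is used in the proofs.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm of $\R^d$, $d\ge1$.

\paragraph{Function classes}
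For $0\le\mu<L<\infty$, the class $\F_{\mu,L}$ consists of the differentiable
functions $f:\R^d\to\R$ such that $\nabla f$ is $L$-Lipschitz continuous and
$f-\frac\mu2\|\cdot\|^2$ is convex. A function $h$ is \emph{even} if
$h(-z)=h(z)$ for all $z$.

\paragraph{Random variables}
The point $x_0$ is deterministic, and $(\A_k)$ is a filtration such that
$\ve_0,\dots,\ve_{k-1}$, and hence $x_0,\dots,x_k$, are $\A_k$-measurable.

\section{Preliminaries: two consequences of the definitions}\label{sec:prelim}

Let $f\in\F_{\mu,L}$ and $h=f-\frac\mu2\|\cdot\|^2$.

\paragraph{Descent lemma}
Let $v=y-x$ and $t\in[0,1]$. The Cauchy--Schwarz inequality and the Lipschitz
continuity of $\nabla f$ give
$\langle\nabla h(x+tv)-\nabla h(x),v\rangle\le(L-\mu)t\|v\|^2$. Integrating
in $t$,
\begin{equation}\label{eq:descent}
  h(y)-h(x)\le\langle\nabla h(x),y-x\rangle+\frac{L-\mu}{2}\|y-x\|^2 .
\end{equation}

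\paragraph{Invariance of the class}
The average of two members of $\F_{\mu,L}$ belongs to $\F_{\mu,L}$. So does
$z\mapsto c^{-2}f(a+cz)$, for $a\in\R^d$ and $c\ne0$: its gradient
$c^{-1}\nabla f(a+cz)$ is $L$-Lipschitz continuous, and subtracting
$\frac\mu2\|z\|^2$ leaves $c^{-2}h(a+cz)$ plus an affine function.

\section{Contraction of the gradient step via even functions}\label{sec:even}

The idea is to write the convexity inequality at the \emph{opposite} of the
new iterate.

\begin{lemma}\label{lem:even}
Let $h:\R^d\to\R$ be even, convex and differentiable, let $\gamma>0$, and let
$y=x-\gamma\nabla h(x)$. If $h(y)\le h(x)$, then $\|y\|\le\|x\|$.
\end{lemma}
\begin{proof}
Using $x-y=\gamma\nabla h(x)$, then convexity, then evenness,
\[
  \|y\|^2-\|x\|^2=\gamma\langle\nabla h(x),-y-x\rangle
  \le\gamma\big(h(-y)-h(x)\big)=\gamma\big(h(y)-h(x)\big)\le0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:contraction}
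Let $0\le\mu<L$, $\alpha\in(0,\frac{2}{L+\mu}]$ and $\phi=1-\mu\alpha$. If
$x_\star$ minimizes $f\in\F_{\mu,L}$, then
\[
  \|x-\alpha\nabla f(x)-x_\star\|\le\phi\,\|x-x_\star\|
  \qquad\text{for all }x\in\R^d .
\]
\end{proposition}
\begin{proof}
Translate so that $x_\star=0$, and fix $x$. The function
\begin{equation}\label{eq:sym}
  z\mapsto 2f\Big(\frac{x+z}{2}\Big)+2f\Big(\frac{x-z}{2}\Big)
\end{equation}
is even, belongs to $\F_{\mu,L}$ (invariance, with $c=\pm\frac12$), and has
gradient $\nabla f(x)-\nabla f(0)=\nabla f(x)$ at $z=x$. The inequality
$\|x-\alpha\nabla f(x)\|\le\phi\|x\|$ involves $f$ only through this gradient,
so we may assume that $f$ is even.

Then $h=f-\frac\mu2\|\cdot\|^2$ is even and convex. The condition on $\alpha$
reads $\frac\phi\alpha\ge\frac{L-\mu}{2}$. In particular $\phi>0$, and we can
set
\[
  y=x-\frac\alpha\phi\nabla h(x)=\frac{x-\alpha\nabla f(x)}{\phi}.
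\]
By \eqref{eq:descent},
$h(y)-h(x)\le\big(\frac{L-\mu}{2}-\frac\phi\alpha\big)\|y-x\|^2\le0$.
Lemma~\ref{lem:even} gives $\|y\|\le\|x\|$, which is the claim.
\end{proof}

\begin{remark}\label{rem:parallelogram}
In terms of the original objective, the proof evaluates $f$ at $0$, $x$ and
$(x\pm y)/2$, and each of its two inequalities stands for a pair of
inequalities on $f$. These four points are the vertices of the parallelogram
that the arguments of \cite{BAJN,WW} reach by optimization. After
symmetrization, they arise from an ordinary gradient step, and the algebra
reduces to the difference of squares in Lemma~\ref{lem:even}.
\end{remark}

\section{Application: performance of SGD on $\F_{\mu,L}$}\label{sec:sgd}

We can now prove the theorem of \cite{RCH}. Its variance assumption is stated
here in the form used in the proof given there.

\begin{theorem}\label{thm:main}
Let $N\in\N$, $0<\mu<L$, $\sigma\ge0$, $\alpha\in(0,\frac2{L+\mu}]$ and
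$\phi=1-\mu\alpha$. Let $x_\star$ minimize $f\in\F_{\mu,L}$, and let
$x_0,\dots,x_N$ follow \eqref{eq:SGD}, with
\[
  \E[\ve_k\,|\,\A_k]=0,\qquad \E[\|\ve_k\|^2\,|\,\A_k]\le\sigma^2,
  \qquad k=0,\dots,N-1 .
\]
Then \eqref{eq:main} holds. Moreover, for every choice of these parameters, of
$d$, and of $x_0,x_\star\in\R^d$, some admissible function and noise turn
\eqref{eq:main} into an equality.
\end{theorem}
\begin{proof}
Write $x_{k+1}-x_\star=u_k-\alpha\ve_k$, where
$u_k=x_k-\alpha\nabla f(x_k)-x_\star$ is $\A_k$-measurable.
Proposition~\ref{prop:contraction} gives $\|u_k\|\le\phi\|x_k-x_\star\|$, so
all these vectors are square integrable by induction. Since
$\E[\ve_k\,|\,\A_k]=0$, we have $\E[\langle u_k,\ve_k\rangle]=0$, and
therefore
\begin{equation}\label{eq:rec}
  \E[\|x_{k+1}-x_\star\|^2]=\E[\|u_k\|^2]+\alpha^2\E[\|\ve_k\|^2]
  \le\phi^2\,\E[\|x_k-x_\star\|^2]+\alpha^2\sigma^2 .
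\end{equation}
Iterating \eqref{eq:rec} and summing the geometric series of ratio $\phi^2<1$
gives \eqref{eq:main}.

For tightness, take $f=\frac\mu2\|\cdot-x_\star\|^2$ and $\ve_k=\pm\sigma e$,
with $e$ a unit vector and independent uniform signs. Then
$u_k=\phi(x_k-x_\star)$ and $\|\ve_k\|=\sigma$, so \eqref{eq:rec} is an
equality for every $k$.
\end{proof}

\section{Conclusion}

Once the objective is made even, the contraction behind \eqref{eq:main}
follows from one use of the descent lemma and one use of convexity. The tight
stochastic guarantee then follows from the orthogonality of the noise to the
past.

\paragraph{Extensions}
The proof does not use finite dimension, and holds in any real Hilbert space.
It also applies to any two points $a,b$ in place of $x,x_\star$: replace
\eqref{eq:sym} by $z\mapsto2f(\frac{a+b+z}2)+2f(\frac{a+b-z}2)$, whose
gradient at $z=a-b$ is $\nabla f(a)-\nabla f(b)$. The even case then gives
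\[
  \|a-b-\alpha(\nabla f(a)-\nabla f(b))\|\le\phi\,\|a-b\| .
\]
For $\mu=0$ and $\alpha=2/L$, squaring yields
$\|\nabla f(a)-\nabla f(b)\|^2\le L\langle\nabla f(a)-\nabla f(b),a-b\rangle$.
The Baillon--Haddad theorem, on which the textbook proof relies, is thus
recovered as a by-product.

\end{document}
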